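# Tight Limits of Static and Adaptive Hypermutation Rates on Jump and Cliff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An artificial immune system (AIS) can leave a local optimum by a large hypermutation, as on Jump, or by accepting a worse solution through ageing, as on Cliff. Corus, Oliveto and Yazdani (FOGA 2021) showed that a (1+1) AIS can do both well by adapting its mutation distribution while it stagnates. We determine how far such results can be improved for this algorithm and gap sizes up to $n/4$.

Consider any unbiased operator whose distribution depends only on the number of iterations since the last improvement and stops changing after $\rho$ of them ($\rho=0$ for static operators). We prove that if it optimises every $\mathrm{Jump}_k$ in expected time at most $Jk\binom nk$, where $J\ge1$, then it needs expected time $\exp(\Omega(n/(J+\rho)))$ on some $\mathrm{Cliff}_d$, whatever the ageing threshold $\tau$. Once $J$ exceeds a constant multiple of $\log n$, this is tight up to a polynomial factor and the constant in the exponent.

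For static power laws with constant exponent $\beta\ge1$ and sufficiently large polynomial $\tau$, we determine the order of the logarithm of the expected runtime on every $\mathrm{Cliff}_d$. The hardest instance takes time $\exp(\Theta(n^{1/\beta}))$. Finally, for $d\ge4$ and $\tau\le n^2$, no rule for choosing the mutation size improves on the known $O(\tau n^2/d^2)$ bound for $\mathrm{Cliff}_d$.

**KEYWORDS:** artificial immune systems, hypermutations, ageing, parameter adaptation, lower bounds, runtime analysis

## 1 INTRODUCTION

A general purpose optimisation heuristic has to be configured before it is known which local optima it will meet. It is therefore important to understand which performance guarantees can hold simultaneously and which exclude each other.

Mutation-based algorithms have two basic ways of leaving a local optimum. Elitist algorithms wait for a large mutation. Power-law operators [7] and stagnation detection [8, 17] shorten this wait, as is usually demonstrated on Jump [9]. Non-elitist algorithms accept a worse solution and follow a new gradient, as is usually demonstrated on Cliff [11]. Success in one scenario need not carry over to the other. For instance, the Move Acceptance hyper-heuristic is fast on Cliff [15], but slower than simple evolutionary algorithms on Jump with small gaps [6].

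Artificial immune systems (AISs) have both options, through hypermutation and ageing [2, 16]. The two operators interfere, because a large mutation can return the algorithm to the optimum that ageing has just allowed it to leave. Corus, Oliveto and Yazdani [1] showed this for an operator that evaluates the string after the $k$-th bit-flip with probability about $\gamma/k$. For $\mathrm{Cliff}_d$ with linear $d<n/4$, they gave an $O(n\log n)$ bound when $\gamma=1/(n\log^2n)$ and an exponential lower bound when $\gamma=\Omega(1/\log n)$. For linear $d$, power laws with exponent above 2 were later shown to give polynomial runtimes [4].

The same authors then proposed to adapt the power-law exponent [3]. It is reset to a large value after each improvement and decays over $\rho=\Omega(n\log n)$ unsuccessful iterations. The resulting (1+1) AIS optimises $\mathrm{Jump}_k$ in expected time $O(k\log n\binom nk)$ and is polynomial on Cliff. Their multimodal lower bounds concern static power laws on a purpose-built function, CliffWithBasin. Thus it remained open whether some other static operator matches both guarantees, whether the long decay period is needed, and whether a better adaptation rule would be faster on Cliff.

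In this paper we answer these questions for gap sizes up to $n/4$. Our main result, Theorem 10, applies to every unbiased operator that depends only on the current stagnation time and is constant after $\rho$ failures. If its expected runtime on every $\mathrm{Jump}_k$ is at most $Jk\binom nk$, then on some Cliff function it is at least

$$\exp\left(\Omega\left(\frac{n}{J+\rho}\right)\right).$$

We give matching upper bounds for all $\rho$ and all $J$ above a constant multiple of $\log n$. Three consequences follow, and each is tight.

- A static operator that matches the Jump guarantee of [3] needs time $2^{\Omega(n/\log n)}$ on some Cliff function.
- A static operator that is polynomial on all Cliff functions exceeds that guarantee by a factor $\Omega(n/\log^2n)$ for some $k$.
- The decay period of [3] can be shortened to $\Theta(n/\log n)$, but no further, if Cliff is to remain polynomial.

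We also analyse static power laws on Cliff for every $d\le n/4$ (Section 3). No constant exponent is polynomial on all instances, and the hardest gap size is of order $n^{1/\beta}$. Finally, Section 5 considers arbitrary rules for choosing the mutation size. It shows that the best Cliff bound of [3] is optimal for $d\ge4$ and $\tau\le n^2$, and that it does not extend to $d=n/3$.

## 2 PRELIMINARIES

We first describe the algorithms and benchmark functions, and then prove three lemmas that are used throughout. The length $n$ is sufficiently large, and $\log$ is the binary logarithm.

### 2.1 Algorithms from the Literature

We study the (1+1) AIS of [3] with ageing threshold $\tau\ge1$. Its candidate solutions are called b-cells.

**Algorithm 1: (1+1) AIS.** Start with a uniformly random $x\in\{0,1\}^n$ of age 0. In each iteration:

1. Increase the age of $x$ by one.
2. Choose a *size* $k\in\{0,\dots,n\}$. Create $y$ by flipping $k$ distinct, uniformly random bits of $x$.
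3. If $f(y)>f(x)$, the iteration is an *improvement* and $y$ gets age 0. Otherwise $y$ gets the age of $x$.
4. Independently replace each of $x,y$ whose age is at least $\tau$, with probability $1/2$, by a uniformly random string of age 0.
5. Keep the fitter of the two as $x$, breaking ties arbitrarily.

The initial string and the replacements are called *fresh*. The runtime $T$ is the number of iterations until the optimum is created. An iteration uses between one and three evaluations. Every unary unbiased operator [13] has the form of step 2 for some size distribution [5].

The Fast (1+1) AIS$_\beta$ and the Fast (1+1) AIS$_{s\beta}$ choose $k\in\{1,\dots,n\}$ with probability proportional to $k^{-\beta}$ and to $\max\{\min\{k,n-k\},1\}^{-\beta}$, respectively. Their adaptive versions [3] set $\beta=\beta_{\max}=(\log n)^2$ after each improvement, and we also start them with this value. After any other iteration they set

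$$\beta\leftarrow\max\left\{\beta\left(1-\frac{\ln(\beta_{\max}/\beta_{\min})}{\rho}\right),\ \beta_{\min}\right\}.$$

### 2.2 Benchmark Functions

The *level* $z$ of a string is its number of 0-bits. We have

$$\mathrm{Jump}_k=\begin{cases}n+k-z& z\ge k\text{ or }z=0,\\ z&\text{otherwise,}\end{cases}\qquad
\mathrm{Cliff}_d=\begin{cases}n-z&z\ge d,\\ n-z-d+\frac12&z<d.\end{cases}$$

**Except in Theorem 14, the gap sizes $k$ and $d$ lie in $[2,n/4]$.** In both functions different levels have different fitness. The local optima form level $k$ and level $d$, respectively.

On Cliff, levels $z\ge d$ form the *first slope* and levels $z<d$ the *second slope*. Let $z$ and $z'$ be the levels of parent and offspring. From the second slope there are exactly two kinds of improvement: an *advance*, where $z'<z$, and a *fall*, where $d\le z'\le z+d-1$. From the first slope, an offspring on the second slope is an improvement if and only if $z'\le z-d$.

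### 2.3 Adaptive Mechanisms

A *mechanism* is any rule that chooses the size from the history of the run. The *counter* of an iteration is the number of consecutive non-improving iterations that immediately precede it.

**Definition 1.** *A* schedule *is a mechanism that, at counter $u$, chooses size $k$ with a prescribed probability $p^{(u)}_k$, which may depend on $n$. It has* delay at most $\rho$ *if $p^{(u)}=p^{(\rho)}$ for all $u\ge\rho$. It has* overhead at most $J$ *if for every $2\le k\le n/4$ there is a $\tau$ for which $E[T]\le Jk\binom nk$ on $\mathrm{Jump}_k$.*

Static operators are the schedules with delay 0. The adaptive algorithms above are schedules with delay at most $\rho$, since $(1-y/\rho)^\rho\le e^{-y}$ for $0\le y\le\rho$.

### 2.4 Basic Estimates

Let $r_i=i/(n-i+1)=\binom n{i-1}/\binom ni$. For $i\le n/3$ we have $r_i\le3i/(2n)\le1/2$.

**Lemma 1.** *The following hold for every mutation size.*

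*(a) $\Pr(z'=i)\le\binom ni/\binom nz$. If $1\le m\le n/3$ and $m\le z\le n-m$, then for $1\le j\le m$,*

$$\Pr(z'=m-j)\le r_m\cdots r_{m-j+1},\qquad \Pr(z'\le m-j)\le2r_m^j.$$

*In particular, $\Pr(z'<m)\le3m/n$.*

*(b) If $z\le n/10$ and $\Pr(z'<z)>0$, then $E[2^{(z-z')/2}\mid z'<z]\le7/3$.*

*Proof.* (a) The mutation kernel is symmetric, so $\binom nz\Pr(z\to i)=\binom ni\Pr(i\to z)\le\binom ni$. The other claims follow from $\binom nz\ge\binom nm$ and a geometric sum.

(b) Let $k$ be the size and $H$ the number of flipped 0-bits, so that $z-z'=2H-k$. For $k/2<h\le\min\{k,z\}$,

$$\frac{\Pr(H=h+1)}{\Pr(H=h)}=\frac{(z-h)(k-h)}{(h+1)(n-z-k+h+1)}\le\frac z{n-2z}\le\frac18 .$$

Given $z'<z$, the positive integer $G=H-\lfloor k/2\rfloor$ therefore satisfies $\Pr(G>i)\le8^{-i}$. Now $(z-z')/2\le G$ and $E[2^G]\le2+\sum_{i\ge1}2^i8^{-i}=7/3$. □

For lower bounds we use the *typical process*, in which fresh strings are conditioned to have a level in $[n/3,2n/3]$. In this process, a string on a level below $n/3$ can only arise as an offspring, and a fall always leaves the algorithm on the first slope.

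**Lemma 2.** *In the typical process with any mechanism, the current level never exceeds $2n/3$. On $\mathrm{Jump}_k$ it is at least $k$ until the optimum is found. If the typical process satisfies $\Pr(T\le t)\le\eta t$ for all $t$, then the original process satisfies*

$$E[T]\ge\frac1{4(\eta+6e^{-n/18})}.$$

*Proof.* The selected b-cell is at least as fit as the parent or as some fresh string. By induction it is at least as fit as level $\lfloor2n/3\rfloor$, which proves the first two claims.

By Hoeffding's inequality, a uniformly random string violates the condition with probability at most $2e^{-n/18}$. The first $t\ge1$ iterations involve at most $3t$ fresh strings. Coupling the two processes gives $\Pr(T\le t)\le\eta't$ for the original one, where $\eta'=\eta+6e^{-n/18}$. Since also $\Pr(T=0)\le1/2$, we get $\Pr(T>\lfloor1/(2\eta')\rfloor)\ge1/2$. □

By Lemma 1(a) with $m=1$, we may always take $\eta=3/n$. Hence every mechanism has

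$$E[T]=\Omega(n).\tag{1}$$

Call an iteration *old* if the parent's age after step 1 is at least $\tau$, and *young* otherwise. We split the run into *epochs*. An epoch ends whenever an old iteration leaves a current b-cell of age 0. Thus an epoch starts at age 0 and consists of at least $\tau-1$ young iterations followed by old ones. Each old iteration ends the epoch with probability at least $1/4$: either it is an improvement, or both b-cells are replaced with probability $1/4$.

The next lemma puts the escape argument of [2, 3] in the form that we need.

**Lemma 3.** *Consider a schedule with $p_1^{(u)}\ge q>0$ for all $u$, and let $\tau\ge\tau_q:=\lceil4n\ln n/q\rceil$.*

*(a) Let $s_z$ be the probability that, from level $z$ of $\mathrm{Cliff}_d$ with age and counter 0, the first improvement occurs within $\tau-1$ iterations and is an advance. Then on $\mathrm{Cliff}_d$,*

$$E[T]=O\left(\frac{\tau n^2}{q^2d^2}\prod_{z=1}^{d-2}\frac1{s_z}\right).$$

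*(b) If the delay is at most $\rho\le\tau/2$, then $E[T]=O\big(\tau+\binom nk/p_k^{(\rho)}\big)$ on $\mathrm{Jump}_k$.*

*Proof.* During young iterations the level changes only by improvements. On each level $z>0$ other than the locally optimal one, the improvement probability is at least $qz/n$. An epoch therefore has expected length at most $\sum_zn/(qz)+\tau+4=O(\tau)$, whatever the history.

The probability of $\tau-1$ consecutive failures on one of these levels is at most $n(1-q/n)^{\tau-1}\le n^{-2}$. So with probability at least $1/2$, the epoch finds the optimum or reaches a local optimum with age 0. It remains to bound the success probability from there.

(a) Unless the optimum is found earlier, the first old iteration starts on level $d$. With probability at least $(qd/n)/8$, the offspring is on level $d-1$ and survives, while the parent is replaced by a string with at most $n/2$ ones. The offspring has fitness $n-2d+3/2>n/2$ and is selected.

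With probability at least $q(d-1)/(2n)$, the next offspring is on level $d-2$ and its parent is not replaced. Age and counter are then 0. By induction on the level, a sequence of advances now reaches the optimum with probability at least $\prod_{z\le d-2}s_z$.

(b) At least $\tau/2-1$ of the following young iterations use $p^{(\rho)}$. The optimum is found with probability $\Omega(\min\{1,\tau p_k^{(\rho)}/\binom nk\})$.

In both cases the claim follows by dividing $O(\tau)$ by the success probability per epoch. □

## 3 STATIC OPERATOR ANALYSIS

In this section we show that the runtime of a static operator on Cliff is governed by the odds of falling rather than advancing on each level. Let $r=d/(n-d)\le1/3$, so that $r_i\le r$ for $i\le d$.

To treat all sizes at once, flip the $n$ bits of a string on level $z$ in uniformly random order. Let $z+L_k$ be the level after $k$ flips. We analyse this path with the ballot theorem, which was first applied to hypermutations by Jansen and Zarges [12]. It states that a random ordering of $n_1$ up-steps and $n_0<n_1$ down-steps returns to its starting height with probability $2n_0/(n_0+n_1)$ [10].

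**Lemma 4.** *Let $1\le z<d$ and $\ell<d$.*

*(a) Given that $L$ visits $\ell$, the expected number of visits is at most $1/(1-2r)$.*

*(b) For $1\le j\le z$, the path visits $-j$ with probability $r_z\cdots r_{z-j+1}$.*

*(c) If $\ell\ge1$, the path visits $\ell$, and the expected time of the first visit is at most $\ell/(1-2r)$.*

*Proof.* Suppose that the path is at height $h<d$ and that $n_0\le z$ of the 0-bits are unflipped. Then $n_1=n_0+n-2z-h>n_0$ of the 1-bits are unflipped, and

$$\frac{n_0}{n_0+n_1}\le\frac z{n-h}\le r.$$

Each visit is thus followed by another with probability at most $2r$, which proves (a). Below height $d$ the drift is at least $1-2r$, and $L_n=n-2z\ge d$. Optional stopping gives (c). By the reflection principle, exactly $\binom n{z-j}$ of the $\binom nz$ equally likely paths touch $-j$, which is (b). □

For a static size distribution $p$, the probability of a fall from level $z$ is

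$$F_z=\sum_{\ell=d-z}^{d-1}E\Big[\sum_{k:\,L_k=\ell}p_k\Big].\tag{2}$$

**Theorem 5.** *Let $p$ be static with $p_1>0$ and $p_1\ge p_k$ for all $k\ge2$, and put $\lambda_z=F_z/p_1$. If $\tau\ge\tau_{p_1}$, then on $\mathrm{Cliff}_d$*

$$E[T]=O\left(\frac{\tau n^2}{p_1^2d^2}\prod_{z=1}^{d-2}\Big(1+\frac nz\lambda_z\Big)\right).$$

*For $0<\delta\le1/6$, let $\sigma=(r+\delta)/(1-r)\le3/4$ and $\theta=(1-2r)(1-\sigma)^2\ge1/48$. Then for every $\tau$,*

$$E[T]=\Omega\left(\min\Big\{e^{n/18},\ \prod_{z=1}^{d-2}\Big(1+\theta\,\frac{n-d}z\min\{\lambda_z,\delta\}\Big)\Big\}\right).$$

*Proof.* An advance from level $z$ has probability at least $p_1z/n$. Hence $s_z\ge(1-n^{-3})/(1+n\lambda_z/z)$, and Lemma 3(a) gives the upper bound.

For the lower bound we must account for mutations that skip levels. We first show that

$$F_{z+1}\ge(1-r)F_z\qquad(1\le z\le d-2).\tag{3}$$

Fix a string on level $z$ and a flip set $S$ that causes a fall, so that it raises the level by some $\ell\in[d-z,d-1]$. Turn a uniformly random 1-bit of the string into a 0-bit. Applied to the new string, $S$ raises the level by $\ell-2$ if it contains this bit, and by $\ell$ otherwise.

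If $\ell>d-z$, both outcomes are falls from level $z+1$. If $\ell=d-z$, then $S$ contains at most $\ell+z=d$ of the original 1-bits, so it avoids the chosen bit with probability at least $1-r$. This proves (3).

Let $b_z=\min\{\lambda_z,\delta\}$. By (3), $b_{z-i}\le(1-r)^{-i}b_z$. Define the potential

$$g(z)=\prod_{i=1}^z\Big(1+\frac{\theta b_i}{r_i}\Big)^{-1}\quad(0\le z<d),\qquad g(z)=0\quad(z\ge d),$$

and consider the typical process stopped at $T$.

Suppose that $1\le z<d$. After an advance by $j$ levels the potential is at most $g(z-j)$, and after a fall it is 0. In all other cases, including those caused by ageing, it is at most $g(z)$. By Lemma 4(a,b), an advance by $j$ has probability at most $p_1r_z\cdots r_{z-j+1}/(1-2r)$. The expected change of the potential, divided by $g(z)$, is therefore at most

$$\frac{p_1}{1-2r}\sum_{j=1}^z\left(\prod_{i=0}^{j-1}(r_{z-i}+\theta b_{z-i})-\prod_{i=0}^{j-1}r_{z-i}\right)-F_z .$$

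By telescoping, the $j$-th difference is at most $(r+\delta)^{j-1}\sum_{i<j}\theta b_{z-i}\le j\sigma^{j-1}\theta b_z$. These terms sum to at most $\theta b_z/(1-\sigma)^2=(1-2r)b_z$. So the displayed expression is at most $p_1b_z-F_z\le0$.

Now suppose that $d\le z\le2n/3$. By Lemma 1(a) with $m=d$, the expected potential after the iteration is at most

$$\sum_{j=1}^dr_d\cdots r_{d-j+1}\,g(d-j)\le g(d-1)\,r\sum_{j\ge1}(r+\delta)^{j-1}\le g(d-1).$$

The potential starts at 0 and equals 1 at the optimum. Hence $\Pr(T\le t)\le t\,g(d-1)$. The claim follows from Lemma 2 and $1/r_z\ge(n-d)/z$. □

For power laws the logarithms of the two bounds agree. Define

$$W_j=\sum_{\ell=j}^{d-1}\ell^{-\beta},\qquad\Psi=\sum_{j=2}^{d-1}\ln\Big(1+\frac n{d-j}W_j\Big).$$

**Theorem 6.** *Let $\beta\ge1$ be constant and $\tau_{p_1}\le\tau\le n^{O(1)}$. On $\mathrm{Cliff}_d$, the Fast (1+1) AIS$_\beta$ and the Fast (1+1) AIS$_{s\beta}$ satisfy $\ln E[T]=\Theta(\Psi+\log n)$. If $d=o(n)$, then $\ln E[T]=(1+o(1))\Psi+O(\log n)$. The lower bounds hold for every $\tau$.*

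*Proof.* The path can visit a height $1\le\ell<d$ only at times $k\in[\ell,\ell+2z]\subseteq[\ell,n-\ell]$. For these $k$, both distributions satisfy $p_1k^{-\beta}\le p_k\le p_1\ell^{-\beta}$. We bound (2) from above with Lemma 4(a). For a lower bound we keep only first visits and use Lemma 4(c) with Jensen's inequality. This gives

$$(1-2r)^\beta W_{d-z}\le\lambda_z\le\frac{W_{d-z}}{1-2r}.$$

Recall that $\ln(1+cy)$ is at most $c\ln(1+y)$ for $c\ge1$, and at least $c\ln(1+y)$ for $0\le c\le1$. Theorem 5 thus yields

$$E[T]=O\Big(\frac{\tau n^2}{p_1^2d^2}\,e^{\Psi/(1-2r)}\Big),\tag{4}$$

where $1/p_1=O(\log n)$.

The logarithm of the product in the lower bound of Theorem 5 is at least $\theta(1-d/n)(1-2r)^\beta\Psi_\delta$. Here $\Psi_\delta$ is obtained from $\Psi$ by replacing $W_j$ with $\min\{W_j,\delta\}$.

To compare the two sums, let $2,\dots,m$ be the indices with $W_j>\delta$, taking $m=1$ if there are none. Since $W_{m+1}\le1$, the replacement lowers the $j$-th term by at most

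$$\ln(W_j/\delta)\le\ln(1/\delta)+W_j-1\le\ln(1/\delta)+\sum_{\ell=j}^m1/\ell .$$

The total loss is at most $(m-1)(1+\ln(1/\delta))$, whereas $\Psi_\delta\ge(m-1)\ln(1+\delta n/d)$. Hence

$$\Psi\le\Psi_\delta\left(1+\frac{1+\ln(1/\delta)}{\ln(1+\delta n/d)}\right).$$

With $\delta=1/6$, the logarithm of the product is $\Omega(\Psi)$. If $d=o(n)$, we take $\delta=1/\ln(n/d)$. Then $\theta=1-o(1)$ and the logarithm is at least $(1-o(1))\Psi$.

Finally, $\Psi\le\sum_{j=1}^d\ln(1+n/j)=\ln\binom{n+d}d$, which is $O(n)$ in general and $o(n)$ if $d=o(n)$. The term $e^{n/18}$ therefore affects neither claim. The $\Omega(\log n)$ term follows from (1). □

**Corollary 7.** *Under the assumptions of Theorem 6, $\ln E[T]=\Theta(\psi+\log n)$, where*

$$\psi=\begin{cases}d\ln(2n/d^\beta)&d\le n^{1/\beta},\\ n/d^{\beta-1}&d>n^{1/\beta},\ \beta<2,\\ (n/d)\ln(2d^2/n)&d>n^{1/\beta},\ \beta=2,\\ (n/d)^{1/(\beta-1)}&d>n^{1/\beta},\ \beta>2.\end{cases}$$

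*Consequently $\max_dE[T]=\exp(\Theta(n^{1/\beta}))$. For $\beta=2$ this maximum is $4^{(1+o(1))\sqrt n}$.*

*Proof.* For $\beta=1$ the formula follows from $1/d\le W_j/(d-j)\le1/j$.

For $\beta>1$, considering $j<d/2$ and $j\ge d/2$ separately gives $W_j/(d-j)=\Theta(j^{1-\beta}/d)$. Put $M=(n/d)^{1/(\beta-1)}$. The $j$-th term of $\Psi$ is $\Theta(1+\ln(M/j))$ for $j\le M$ and $\Theta((M/j)^{\beta-1})$ for $j>M$. Since $d\le M$ is equivalent to $d\le n^{1/\beta}$, summation gives the four cases. Each is $O(n^{1/\beta})$, and this order is attained at $d=\lfloor n^{1/\beta}/4\rfloor$.

For $\beta=2$ we have $\frac1{jd}\le\frac{W_j}{d-j}\le\frac1{(j-1)(d-1)}$ and $M=n/d$. Up to an additive $O(\log n)$, the sum $\Psi$ therefore equals

$$\int_0^d\ln(1+M/y)\,dy=(d+M)\,h\Big(\frac d{d+M}\Big),$$

where $h$ is the binary entropy in nats. The standard estimate $h(y)\le\sqrt{y(1-y)}\,\ln4$ [14] bounds this by $\sqrt n\ln4$, with asymptotic equality at $d=\lfloor\sqrt n\rfloor$. In (4), we have $r=O(n^{-1/3})$ for $d\le n^{2/3}$, while $\Psi=o(\sqrt n)$ for larger $d$. □

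For $\beta>2$ and linear $d$, the same computation gives $\Psi=O(1)$. Then (4) gives $E[T]=O(n\log n)$ with $\tau=\tau_{p_1}$. Thus an operator that is very fast for linear $d$ can need superpolynomial time for smaller $d$.

## 4 MULTIMODAL FUNCTIONS WHERE WAITING IS NECESSARY

We now turn to arbitrary schedules. The idea is that a schedule with small overhead and delay must try sizes of order $K$ within $J+\rho$ iterations after an improvement. On a second slope of length about $3K$, an advance takes $\Omega(n/K)$ expected iterations. If $K$ is a small multiple of $n/(J+\rho)$, then the large mutation comes first with constant probability, and this risk recurs $\Omega(K)$ times.

For an integer $K$, write $P^{(u)}=\sum_{i=K}^{3K}p_i^{(u)}$.

**Lemma 8.** *Let $J\ge1$ be an integer and $4\log n\le K\le n/(1000J)$. Every schedule with overhead at most $J$ and delay at most $\rho$ satisfies $\sum_{u<J+\rho}P^{(u)}\ge1/32$.*

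*Proof.* Fix $K\le k<2K$ and a threshold $\tau$ for which $E[T]\le Jk\binom nk$ on $\mathrm{Jump}_k$. Consider the typical process. We first claim that for all $t$ and $u$,

$$\Pr(T\ge t,\text{ and iteration }t\text{ has counter }u\text{ and starts on a level}\le3K)\le1/J.\tag{5}$$

The run starts on a level above $3K$. By Lemma 2, a non-improving iteration cannot take it from such a level to a level at most $3K$. So the event in (5) implies that iteration $t-u-1$ exists and is an improvement whose offspring has level at most $3K$. By Lemma 1(a) with $m=\min\{z,3K+1\}$, this has probability at most $12K/n\le1/J$.

From level $i$, the optimum is created with probability $p_i^{(u)}/\binom ni$. We have $\binom ni\ge2^{i-k}\binom nk$ for $k\le i\le3K$, and $\binom ni\ge2^K\binom nk$ for $3K<i\le2n/3$. Put

$$\bar p_i=p_i^{(\rho)}+\frac1J\sum_{u<\rho}p_i^{(u)}.$$

We use (5) for each counter $u<\rho$ and treat all counters $u\ge\rho$ together. This gives

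$$\Pr(T=t)\le\binom nk^{-1}\Big(\sum_{i=k}^{3K}2^{k-i}\bar p_i+2^{-K}\Big).$$

Lemma 2 and the bound on the overhead now imply

$$\frac1{8JK}\le\frac1{4Jk}\le\sum_{i=k}^{3K}2^{k-i}\bar p_i+2^{-K}+6\binom nke^{-n/18}.$$

As $k\le n/500$, we have $\binom nk\le(500e)^{n/500}\le e^{n/60}$. The last two terms are thus $O(n^{-4})$, while the left-hand side is $\Omega(1/n)$. Hence the sum is at least $1/(16JK)$.

Adding this inequality over the $K$ values of $k$ gives $2\sum_{i=K}^{3K}\bar p_i\ge1/(16J)$. The claim follows because $J\sum_{i=K}^{3K}\bar p_i=\sum_{u<J+\rho}P^{(u)}$. □

**Lemma 9.** *Let $K$ be a positive multiple of 16 and $R\ge1$ an integer with $KR\le n/2000$. If a schedule satisfies $\sum_{u<R}P^{(u)}\ge1/32$, then for every $\tau$ it has $E[T]=\Omega(e^{K/1600})$ on $\mathrm{Cliff}_{3K+1}$.*

*Proof.* Let $d=3K+1$ and consider the typical process. The *depth* of a level $z<d$ is $d-z$. An *excursion* starts when the current b-cell moves to the second slope and ends when it leaves it. Within an excursion the depth increases only by advances. To find the optimum, some excursion must exceed depth $K/2$.

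Suppose that the depth is at most $K/2$ and that $i\in[K,3K]$ bits are flipped. By Markov's inequality, at most $i/4$ of them are 0-bits with probability at least $1-4z/n\ge1/2$. The level then rises by between $K/2$ and $3K=d-1$, which is a fall. So an iteration with counter $u$ is a fall with probability at least $P^{(u)}/2$. By Lemma 1(a), it is an advance with probability at most $9K/n$.

Now suppose that an advance has just left the algorithm at depth at most $K/2$. Until the next advance or the end of the excursion, the counters are $0,1,2,\dots$ and the depth does not increase. This holds regardless of ageing. The probability that the excursion contains another advance is therefore at most

$$\frac{9KR}n+\prod_{u<R}\Big(1-\frac{P^{(u)}}2\Big)\le0.0045+e^{-1/64}<0.99.\tag{6}$$

Let $N=K/16$. If a given iteration starts an excursion that exceeds depth $K/2$, then one of the following occurs.

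- The excursion starts at depth above $K/4$. By Lemma 1(a), this has probability at most $2\cdot2^{-K/4}$.
- Its first $N$ advances, or all of them if there are fewer, gain more than $K/4=4N$ levels in total. By Lemma 1(b) and Markov's inequality, this has probability at most $(7/3)^N/4^N$.
- It has at least $N+1$ advances, and the depth is at most $K/2$ after each of the first $N$. By (6), this has probability at most $0.99^N$.

A union bound over the starting iteration gives $\Pr(T\le t)=O(t\,e^{-K/1600})$, and Lemma 2 completes the proof. □

**Theorem 10.** *There is an absolute constant $c>0$ with the following property. Let $J\ge1$ and $\rho\ge0$. For every schedule with overhead at most $J$ and delay at most $\rho$, there is a $d\in[2,n/4]$ such that, for every $\tau$, the (1+1) AIS on $\mathrm{Cliff}_d$ has*

$$E[T]\ge\exp\Big(\frac{cn}{J+\rho}\Big).$$

*Proof.* Round $J$ up to an integer, which at most doubles $R=J+\rho$. Let $K$ be the largest multiple of 16 with $KR\le n/2000$.

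If $K\ge4\log n$, then $K\ge n/(4000R)$. Lemmas 8 and 9 give $E[T]\ge e^{K/3200}$ for $d=3K+1$ and large $n$. Otherwise $n/R=O(\log n)$, and for small enough $c$ the claim follows from (1). □

Next we show that the bound can be attained by spending either overhead or delay. The static operator below is a single-evaluation version of the $\gamma/k$ scheme of [1].

**Theorem 11.** *(a) Let $0<\gamma\le1/(2\ln n)$. Consider the static operator with $p_k=\gamma/k$ for $2\le k\le n$ and all remaining probability on size 1, and let $\tau=\lceil8n\ln n\rceil$. Its expected runtime is $O(k\binom nk/\gamma)$ on $\mathrm{Jump}_k$ and $O(e^{18\gamma n}\tau n^2/d^2)$ on $\mathrm{Cliff}_d$.*

*(b) Let $\log n\le\rho\le n$, $\beta_{\min}=1$ and $\tau=\lceil12n\ln^2n\rceil$. The Adaptive Fast (1+1) AIS$_\beta$ and AIS$_{s\beta}$ have expected runtime $O(k\log n\binom nk)$ on $\mathrm{Jump}_k$ and $e^{O(n/\rho)}\,\tau(n\log n)^2/d^2$ on $\mathrm{Cliff}_d$.*

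*Proof.* The probability of size 1 is always at least $q=1/2$ in (a) and at least $q=1/(3\ln n)$ in (b). In both cases $\tau=\tau_q=O(\binom nk)$, so the Jump bounds follow from Lemma 3(b).

(a) By (2) and Lemma 4(a), $\lambda_z\le6\gamma\sum_{\ell=d-z}^{d-1}1/\ell$ for $z\le d-2$. The logarithm of the product in the upper bound of Theorem 5 is thus at most

$$6\gamma n\sum_{z=1}^{d-2}\frac1z\sum_{\ell=d-z}^{d-1}\frac1\ell .$$

Each $z\le d/2$ contributes at most $2/d$ to the double sum, for a total of at most 1. For the other $z$ we have $1/z\le2/d$, and each $\ell$ occurs at most $\ell$ times, for a total of at most 2. The logarithm is therefore at most $18\gamma n$.

(b) Consider the first $\nu=\lceil\rho/8\rceil$ iterations after an improvement to a level $1\le z\le d-2$. Since $1-y\ge e^{-2y}$ for $0\le y\le1/2$, these iterations use $\beta\ge\beta_{\max}^{3/4}=(\log n)^{3/2}$. Hence size 1 has probability at least $1/4$, and the sizes in $[2,n-2]$ have total probability $n^{-\omega(1)}$.

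Sizes $1$, $n-1$ and $n$ cannot cause a fall from level $z$. With $\alpha=\nu/(4n)$ we obtain

$$s_z\ge1-e^{-\alpha z}-n^{-\omega(1)}\ge(1-n^{-2})(1-e^{-\alpha z}).$$

Moreover,

$$\sum_{z\ge1}-\ln(1-e^{-\alpha z})\le\frac1\alpha\int_0^\infty-\ln(1-e^{-y})\,dy=\frac{\pi^2}{6\alpha}=O(n/\rho).$$

The claim follows from Lemma 3(a). □

**Corollary 12.** *There is a constant $C$ such that, for all $J\ge C\log n$ and $\rho\ge0$,*

$$\min\ \max_{2\le d\le n/4}E[T\text{ on }\mathrm{Cliff}_d]=\exp\Big(\Theta\Big(\frac n{J+\rho}+\log n\Big)\Big),$$

*where the minimum is over all $\tau$ and all schedules with overhead at most $J$ and delay at most $\rho$.*

*Proof.* The lower bound follows from Theorem 10 and (1). If $\rho\le J$, apply Theorem 11(a) with $\gamma=C'/J$, where the constant $C'$ is large enough to make the overhead at most $J$. This $\gamma$ is admissible if $C$ is large enough. If $\rho>J$, apply Theorem 11(b) with parameter $\min\{\rho,n\}$. □

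The Jump guarantee of [3] corresponds to $J=\Theta(\log n)$, while polynomial time on all Cliff functions requires $J+\rho=\Omega(n/\log n)$. Together with Theorem 11, this gives the three consequences listed in the introduction.

## 5 MULTIMODAL FUNCTIONS WHERE FURTHER ADAPTATION CANNOT HELP

For constant $\beta_{\min}>1$, Theorem 4 of [3] states the bound $O(\tau n^2/d^2)$ for $\mathrm{Cliff}_d$. For $d\le n/4$, $\rho\ge n$ and $\tau\ge\tau_q$, this bound also follows from the proof of Theorem 11(b) with $q=\Omega(1)$ and $\nu=\lceil n/8\rceil$. We now show that no choice of sizes does better, even if it is made with full knowledge of the instance.

**Theorem 13.** *Let $4\le d\le n/4$ and $1\le\tau\le n^2$. With any mechanism, the (1+1) AIS has $E[T]=\Omega(\tau n^2/d^2)$ on $\mathrm{Cliff}_d$.*

*Proof.* Consider the typical process. Call an iteration *critical* if it is an improvement whose offspring lies on the second slope. The iteration that creates the optimum is critical. We bound the probability that the first critical iteration is among the first $t$.

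A critical iteration that starts on a level $z\ge d$ requires $z'\le\min\{d-1,z-d\}$. If $z\ge\lfloor n/3\rfloor$, then Lemma 1(a) with $m=\lfloor n/3\rfloor$ bounds its probability by $2^{-\Omega(n)}$. Otherwise we take $m=\min\{z,2d-1\}$ and $j=d$, and obtain the bound $2\min\{1/2,3d/n\}^d=O(n^{-4})$.

Now suppose that the first critical iteration starts on the second slope. That slope was entered by a non-improving offspring, which is possible only in an old iteration. The age has not been reset since. Hence, within one epoch, an old iteration created an offspring on the second slope from a parent on the first, and a later old iteration was an advance.

By Lemma 1(a), each of these two events has conditional probability at most $3d/n$ per iteration. At any time, the expected number of old iterations left in the epoch is at most 4. So both events occur in a given epoch with probability at most $(12d/n)^2$.

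At most $t/\tau$ epochs have an old iteration among the first $t$ iterations. Thus

$$\Pr(T\le t)\le t\Big(\frac{144d^2}{\tau n^2}+O(n^{-4})\Big)=O\Big(\frac{td^2}{\tau n^2}\Big),$$

and the claim follows from Lemma 2. □

The Cliff results of [1] assume $d<n/4$, whereas Theorem 4 of [3] is stated without such a condition. A condition of this kind is needed for Algorithm 1, because a surviving offspring competes with the fresh string that replaces its parent.

**Theorem 14.** *Let $\epsilon>0$ be constant and $(1/4+\epsilon)n\le d\le(1/2-\epsilon)n$. With any mechanism and any $\tau$, the (1+1) AIS has $E[T]=e^{\Omega(n)}$ on $\mathrm{Cliff}_d$.*

*Proof.* With probability $1-e^{-\Omega(n)}$, a fresh string has a level within $\epsilon n/4$ of $n/2$. While this holds for all fresh strings, the current fitness is at least $(1/2-\epsilon/4)n$, as in Lemma 2. A string on the second slope with such a fitness has level at most $(1/2+\epsilon/4)n-d+1/2\le n/4$.

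To enter the second slope, the algorithm must therefore mutate from a level in $[d,n-d]$ to a level at most $n/4$. By Lemma 1(a), this has probability at most $n\binom n{\lfloor n/4\rfloor}/\binom nd=e^{-\Omega(n)}$ per iteration. A union bound gives $\Pr(T\le t)\le te^{-\Omega(n)}$ for all $t\ge1$, which implies the claim. □

## 6 CONCLUSION

We have quantified the conflict between hypermutation and ageing on the two standard multimodal benchmarks, for gap sizes up to $n/4$. For schedules driven by stagnation, overhead on Jump and delay after an improvement are interchangeable. When $J\ge C\log n$, their sum determines the best possible worst-case runtime on Cliff, up to the constant in the exponent. In particular, no static unbiased operator gives the (1+1) AIS both guarantees of the adaptive algorithm of [3]. With a suitable decay period, that algorithm attains the optimal trade-off.

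The restriction to schedules in Theorem 10 cannot simply be dropped. By the proof of Lemma 3, a mechanism that alternates between one-bit flips and a power law from one epoch to the next is efficient on both benchmarks. Future work should determine the corresponding limits for such mechanisms on functions that require both kinds of escape within a single run. It also remains open whether the trade-off is tight for overheads below order $\log n$, and how it changes with larger populations.
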